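# The Limits of Relaxed Consistency in Batch Stochastic Bin Packing: A Tight Tradeoff between Regret and Machine Drains

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan et al. (KDD 2022) schedule daily batches of Gaussian containers by minimizing *Used Capacity at Confidence* (UCaC). They prove that for one divisible batch on empty machines, this also minimizes the number of machines. We ask how much of this guarantee can survive a sequence of batches.

We consider divisible load without deletions, with $K$ services, $T$ days and a total load worth $W$ machines. Regret is measured against the best layout in hindsight, in UCaC or in machines.

First, day-by-day UCaC minimization has linear regret even for two services, whereas the optimal regret without migration is $\Theta(\min\{K,T^{1/2},W^{1/3}\})$. Second, suppose the scheduler may drain whole machines and so move $\beta$ times the load received. For every fixed non-integer $\beta>0$, the optimal regret is
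$$\Theta\big(\min\{K^{1/a},\,T^{1/(2a)},\,W^{1/(2a+1)}\}\big),\qquad a=2^{\lfloor\beta\rfloor+1}-1 .$$
Third, for arbitrary migration the lower bound holds with $10\beta$ in place of $\beta$. Hence a budget of order $\log\log W$ is necessary and sufficient for polylogarithmic regret. The lower bounds hold even for a scheduler that knows all future batches.

## 1 Introduction

A cloud platform saves capacity by letting the containers on a machine share one safety margin. The resulting *Stochastic Bin Packing Problem* (SBPP) is usually studied on empty machines. Yan et al. [1] pointed out that real requests arrive as daily batches on machines that are already in use, and proposed UCaC as the objective for each batch.

Their main justification is the *Relaxed Consistency* theorem: with real-valued container counts and empty machines, a UCaC minimizer uses the fewest machines. The theorem covers the first day only. It leaves open whether their rule, or any rule, stays close to the optimum afterwards.

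For deterministic divisible load, filling one machine at a time is optimal every day. We show that risk pooling alone rules out anything comparable, and we determine the order of the loss. Our contributions, all for divisible load without deletions, are as follows.

- **A counterexample for daily UCaC minimization.** With two services, it can use almost $4/3$ times the optimal number of machines and $4/3$ times the optimal UCaC (Proposition 1).
- **A lower bound for every scheduler.** For each fixed migration budget, the worst-case regret grows polynomially (Theorem 1). In the hard input, all services grow at the same constant rate.
- **A matching online algorithm.** It attains the lower bound up to a constant factor, both without migration and for every fixed non-integer drain budget (Theorem 2).

The optimal rates form a staircase.

| Drain budget | Optimal regret |
|---|---|
| $0\le\beta<1$ | $\Theta(\min\{K,\ T^{1/2},\ W^{1/3}\})$ |
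| $1<\beta<2$ | $\Theta(\min\{K^{1/3},\ T^{1/6},\ W^{1/7}\})$ |
| $2<\beta<3$ | $\Theta(\min\{K^{1/7},\ T^{1/14},\ W^{1/15}\})$ |

For example, a drain budget of 99% of the load gives the same order of regret as no migration at all.

## 2 Preliminaries

### 2.1 Chance Constraints and UCaC

A container of service $j\in[K]$ has independent Gaussian usage with mean $\mu_j\ge0$ and positive variance. Fix a confidence $\alpha>1/2$ and scale the machine capacity to 1. Let $b_j>0$ be the variance multiplied by $\Phi^{-1}(\alpha)^2$. A machine holding $x_j$ containers of each service $j$ has UCaC
$$U(x)=\sum_j\mu_jx_j+\sqrt{\sum_j b_jx_j}.$$
Its chance constraint is $U(x)\le1$, and it is *full* if $U(x)=1$. The UCaC of a cluster is the sum over its machines. As in Relaxed Consistency, the $x_j$ are nonnegative reals.

### 2.2 Daily Batches and Migration

The cluster starts empty, and the scheduler may use any finite number of machines. A batch arrives on each day $\tau=1,2,\dots$. The scheduler may evict some existing load. It then places the batch and the evicted load so that all chance constraints hold. Load never leaves the system.

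A *drain* evicts the entire content of a machine. A *drain scheduler* evicts only by drains, while a *general scheduler* may evict any part of any machine. All states below refer to the end of a day.

## 3 Modeling Container Load

**Definition 1 (Volume and type).** The *volume* of a container of service $j$ is the unique $g_j>0$ with $\mu_j/g_j+\sqrt{b_j/g_j}=1$. Its *type* is $t_j=\sqrt{b_j/g_j}\in(0,1]$.

Thus one unit of volume of a single service exactly fills a machine. A unit of type $t$ contributes $1-t$ to the mean and $t^2$ under the square root. Types are ordered by variance-to-mean ratio.

We describe the content of a machine by the measure $\nu$ giving its volume of each type, and write
$$m=\int d\nu,\qquad s=\Big(\int t^2\,d\nu\Big)^{1/2},\qquad U=m-\int t\,d\nu+s .$$
The machine's *excess* is $X=U-m$. The *width* $w$ of a load is the difference between its largest and smallest values of $\sqrt t$.

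**Lemma 1.** *A nonempty feasible machine has $m\le U\le1$ and*
$$X=\frac{s(1-m)}2+\frac1{2s}\int(t-s)^2\,d\nu. \tag{1}$$
*A full machine has $1-m\le\min\{1/4,\,w^2\}$.*

*Proof.* Put $A=\int t\,d\nu$, so that $X=s-A$. Expanding gives $\int(t-s)^2d\nu=s^2-2sA+s^2m$, which proves (1). Hence $0\ge U-1\ge(m-1)(1-s/2)$. Since $s\le U\le1$, we get $m\le1$, and then $X\ge0$.

Now let the machine be full, with extreme types $p\le q$, and put $S=p+q$. Integrating $(t-p)(t-q)\le0$ gives $s^2\le SA-pqm$. Therefore
$$1-m=s-A\le s-\frac{s^2}S-\frac{pqm}S\le\frac S4-\frac{pqm}S .$$
This rearranges to $(1-m)(S-pq)\le(q-p)^2/4$. As $S-pq\ge q$, we obtain $1-m\le(q-p)^2/(4q)$. The right side is at most $1/4$, and it is also at most $(\sqrt q-\sqrt p)^2=w^2$. ∎

*Sorted filling* [3] takes a load in order of type and fills fresh machines one after another. It leaves at most one non-full machine, and the widths of its machines sum to at most the width of the load.

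**Corollary 1.** *For a load of volume $W$, the minimum UCaC and the minimum number of machines both lie in $[W,W+2]$.*

*Proof.* By Lemma 1, the volume is at most the UCaC, which is at most the number of machines. Sorted filling uses at most $W+1+\sum_iw_i^2\le W+2$ machines. ∎

## 4 Problem Formulation

### 4.1 Regret under a Migration Budget

Let $W_\tau$ be the volume received through day $\tau$. A scheduler has *budget* $\beta$ if, for every $\tau$, the volume evicted through day $\tau$ is at most $\beta W_\tau$. A randomized scheduler must satisfy this in every run. The model of [1] has $\beta=0$.

**Definition 2 (Regret).** Take as cost either the cluster's UCaC or its number of used machines. The *regret on day $\tau$* is the expected cost on that day minus the minimum cost of packing the same load from scratch. The *regret* of a scheduler is the supremum over all days and all inputs with at most $K$ services, at most $T$ days and total volume at most $W$.

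The scheduler knows the services and the bounds $K,T,W\ge1$. For an integer $r\ge0$, write
$$a=2^{r+1}-1,\qquad \Lambda_r=\min\{K^{1/a},\,T^{1/(2a)},\,W^{1/(2a+1)}\}.$$

### 4.2 Limits of Relaxed Consistency

**Proposition 1.** *For every $\delta>0$ there is a two-service input on which minimizing UCaC each day, without migration, has both costs equal to $T$. Both optima are at most $(3/4+\delta)T+2$.*

*Proof.* Each batch contains the types $\varepsilon$ and $1-\varepsilon$ in the volume ratio $2:1$, scaled so that $U=1$. As $\varepsilon\to0$, the two volumes tend to $1/2$ and $1/4$.

By induction, all used machines are full at the start of each day. Splitting the batch would strictly increase the sum of square roots, so the batch fills one new machine. Corollary 1 bounds the optima. ∎

The Best-Fit and bi-level heuristics of [1] produce the same layout on this input. Our main results say what the best rule can achieve.

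**Theorem 1 (Unavoidable Regret).** *Let $\beta\ge0$. Put $\gamma=\beta$ for drain schedulers and $\gamma=10\beta$ for general schedulers. Let $r=\lfloor\gamma\rfloor$, and let $h$ be the least integer greater than*
$$\frac{70(5\beta+1)(r+1)}{r+1-\gamma}.$$
*For either cost, every scheduler with budget $\beta$ has regret at least $\Lambda_r/(2h^3)-2$. This holds even if it is randomized and knows the whole input.*

**Theorem 2 (Matching Scheduler).** *Let $\beta$ be zero or a positive non-integer, and let $r=\lfloor\beta\rfloor$. There is a deterministic online drain scheduler with budget $\beta$ that uses at most $W_\tau+C_\beta\Lambda_r$ machines on every day $\tau$. Here $C_\beta=6$ for $r=0$, and $C_\beta=6+4r^2\beta/(\beta-r)$ otherwise. In particular, its regret is at most $C_\beta\Lambda_r$ for both costs.*

For these budgets, the optimal regret of drain schedulers is therefore $\Theta_\beta(\Lambda_r)$ once $\Lambda_r$ exceeds a constant depending on $\beta$.

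**Corollary 2.** *Leave $K$ and $T$ unrestricted, fix $0<\varepsilon<1$, and let $W\to\infty$.*

1. *A drain budget of $\log_2\log_2W+3/2$ suffices for regret $O((\log\log W)^3)$.*
2. *The regret is $2^{\Omega((\log W)^\varepsilon)}$ for drain schedulers with budget at most $(1-\varepsilon)\log_2\log_2W$, and for general schedulers with a tenth of that budget.*

*Proof.* For the first part, take $r=\lceil\log_2\log_2W\rceil$ and $\beta=r+1/2$. Then $\Lambda_r\le2$ and $C_\beta=O(r^3)$.

For the second, increase the budget until $\gamma$ is an integer $r\le(1-\varepsilon)\log_2\log_2W+1$. This can only help the scheduler. Then $h=O((r+1)^2)$ and $\Lambda_r\ge2^{(\log_2W)^\varepsilon/8}$. ∎

### 4.3 Proof of Theorem 1

The idea is that a short period brings a little of every type but creates few new machines. Much of the load must therefore spend time on machines whose typical type differs from its own. By (1), it cannot remain there for long. We find $r+1$ disjoint time scales, each of which forces a separate round of evictions.

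**The input.** Fix an integer $k\ge1$ and put
$$y=h^2k,\qquad K_0=y^a,\qquad T_0=y^{2a},\qquad W_0=kT_0,\qquad B=5\beta+1 .$$
There are $K_0$ services, with types $\frac12+\frac{j-1}{2K_0}$ for $j\in[K_0]$. On each of $T_0$ days, every service receives volume $k/K_0$.

Let $X(\tau)$ be the total excess on day $\tau$, where day 0 is the empty cluster. We claim that every schedule within the budget satisfies
$$\frac1{T_0}\sum_{\tau=1}^{T_0}X(\tau)>\frac kh. \tag{2}$$

The claim implies the theorem. If $\Lambda_r<h^2$, the stated bound is negative and there is nothing to prove. Otherwise take $k=\lfloor\Lambda_r/h^2\rfloor$. Then $y\le\Lambda_r$, so the input respects $K$, $T$ and $W$. By (2), some day has $\mathbb E X(\tau)>k/h\ge\Lambda_r/(2h^3)$. On that day both costs are at least $W_\tau+X(\tau)$, while both optima are at most $W_\tau+2$.

Suppose from now on that (2) fails, so that $\sum_\tau X(\tau)\le W_0/h$.

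**Eras.** Scan the days of each machine in order. An *era* starts on a day when the machine has volume above $1/2$ and is not already in an era. It continues as long as the volume evicted from the machine after the starting day totals at most $1/4$. The day on which this total exceeds $1/4$ is outside the era, and may start a new one.

The *core* of an era is the load that is present on its first day and is not evicted during it. The core has volume above $1/4$. The *center* $c$ of the era is the mean type of its core.

At most $4\beta W_0$ eras end before day $T_0$, since each accounts for its own evicted volume of more than $1/4$. At most $4W_0$ eras contain day $T_0$. So there are at most $4BW_0$ eras.

**Lemma 2.** *A machine outside an era has $m\le8X$. A machine in an era with center $c$ has $1-m\le8X$ and $\int(t-c)^2d\nu\le20X$.*

*Proof.* All types are at least $1/2$, so (1) gives $X\ge\sqrt m(1-m)/4$. Outside an era $m\le1/2$, and inside one $m>1/4$. The first two bounds follow.

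By (1), $\int(t-s)^2d\nu\le2X$. Restricting this integral to the core, whose mean is $c$, gives $(s-c)^2/4\le2X$. Therefore
$$\int(t-c)^2d\nu\le2\int(t-s)^2d\nu+2(s-c)^2\le20X.\qquad∎$$

**Stays.** Divide the load into finitely many *parcels*, each with a single type and a single history of arrival, placements and evictions. A *stay* is a parcel together with a maximal interval of days within one era during which the parcel remains on that era's machine without being evicted.

Write $\omega$ for the volume of a stay, $\lambda$ for its number of days, and $d=|t-c|$ for its distance from the era's center. Lemma 2 gives
$$\sum_{\text{stays}}\omega\lambda d^2\le20W_0/h. \tag{3}$$

Call a stay *closed* if it does not contain day $T_0$. A closed stay ends because its parcel is evicted or because its era ends. An era holds volume at most 1 on its last day, so closed stays have total volume at most $\beta W_0+4\beta W_0$. Consequently, all stays together have volume at most $BW_0$.

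For a drain scheduler, an era ends exactly when its machine is drained. In that case closed stays have volume at most $\beta W_0$. Put $\chi=1$ for drain schedulers and $\chi=2$ for general ones. In both cases,
$$\chi\sum_{\text{closed stays}}\omega\le\gamma W_0. \tag{4}$$

**Time scales.** Define
$$L_0=1,\qquad D_{-1}=0,\qquad D_\ell=h^3k^2L_\ell^2,\qquad L_{\ell+1}=hD_\ell .$$
Then $L_\ell=y^{2^{\ell+1}-2}$. In particular, $K_0=yL_r$ and $T_0=hD_r$.

**Lemma 3.** *For $0\le\ell\le r$, let $M_\ell$ be the volume of the closed stays with $D_{\ell-1}<\lambda\le D_\ell$. Then $\chi M_\ell\ge(1-70B/h)W_0$.*

*Proof.* Write $L=L_\ell$, $D=D_\ell$ and $\rho=1/(hkL)$. Since $\rho K_0\ge1$, at most $4\rho K_0+1\le5\rho K_0$ services have a type within distance $\rho$ of any given point.

*One window.* Fix a day $\tau$ with $L\le\tau\le T_0-D$. Let $z_\tau$ be the number of eras that contain exactly one of the days $\tau-L$ and $\tau$, and let $Z$ be the set of their centers. Put
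$$\varphi(t)=\min\{1,\operatorname{dist}(t,Z)/\rho\},$$
with $\varphi=1$ if $Z$ is empty.

Let $G(\sigma)$ be the integral of this function $\varphi$ over all load present on day $\sigma$. Migration does not change $G$, so counting arrivals gives
$$G(\tau)-G(\tau-L)\ge kL(1-5\rho z_\tau). \tag{5}$$

We can also write
$$G(\sigma)=\sum_{\substack{\text{machines in no}\\ \text{era on day }\sigma}}\int\varphi\,d\nu\;+\sum_{\text{eras}\,\ni\,\sigma}\varphi(c)\,m\;+\sum_{\text{stays}\,\ni\,\sigma}\omega\,\big(\varphi(t)-\varphi(c)\big).$$
We bound the increase of each sum from day $\tau-L$ to day $\tau$.

- The first sum increases by at most $8X(\tau)$, by Lemma 2.
- In the second sum, an era containing only one of the two days has $\varphi(c)=0$. An era containing both adds at most the value of $1-m$ on day $\tau-L$. By Lemma 2, the total increase is at most $8X(\tau-L)$.
- In the third sum, stays containing both days cancel. A stay containing exactly one adds at most $\omega\min\{1,d/\rho\}$.

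For a drain scheduler we can say more. A stay containing $\tau-L$ but not $\tau$ ends together with its era, so $\varphi(c)=0$. It therefore adds $-\omega\varphi(t)\le0$ and can be omitted.

Let $\mathcal S_\tau$ be the set of stays that contain exactly one of the two days and are not omitted. Combining these bounds with (5) gives
$$\sum_{\mathcal S_\tau}\omega\min\{1,d/\rho\}\ge kL(1-5\rho z_\tau)-8X(\tau)-8X(\tau-L). \tag{6}$$

*All windows.* Since $L\le D\le T_0/h$, there are at least $(1-2/h)T_0$ choices of $\tau$. Each era is counted in $z_\tau$ for at most $2L$ of them, so $\sum_\tau z_\tau\le8BLW_0$. Each stay belongs to $\mathcal S_\tau$ for at most $\chi\min\{\lambda,L\}$ of them.

Put $\mathcal S=\bigcup_\tau\mathcal S_\tau$. Summing (6) over $\tau$ and dividing by $L$ yields
$$\chi\sum_{\mathcal S}\omega\min\Big\{1,\frac\lambda L\Big\}\min\Big\{1,\frac d\rho\Big\}\ge\Big(1-\frac2h-\frac{40B}h-\frac{16}h\Big)W_0\ge\Big(1-\frac{58B}h\Big)W_0. \tag{7}$$

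*Short and long stays.* Stays with $\lambda\le D_{\ell-1}$ contribute at most $BW_0D_{\ell-1}/L\le BW_0/h$ to the sum in (7). By (3) and the Cauchy–Schwarz inequality, stays with $\lambda>D$ contribute at most
$$\frac1\rho\sqrt{BW_0\cdot\frac{20W_0}{hD}}=\frac{\sqrt{20B}}h\,W_0\le\frac{5B}h\,W_0 .$$

Every other stay in $\mathcal S$ contains a day no later than $T_0-D$ and lasts at most $D$ days. It is therefore closed, and these stays contribute at most $M_\ell$. Since $\chi\le2$, inequality (7) gives $\chi M_\ell\ge(1-70B/h)W_0$. ∎

The ranges of $\lambda$ in Lemma 3 are disjoint. Summing over $\ell=0,\dots,r$ and using (4), we get
$$(r+1)(1-70B/h)\le\gamma .$$
This contradicts the choice of $h$, which proves (2) and Theorem 1. ∎

## 5 Methodology

We now prove Theorem 2. The scheduler keeps full machines in pools of decreasing width. It sorts a pool more finely once that pool has accumulated enough waste.

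### 5.1 Online Algorithm: Cascaded Draining

Set $k=\max\{2,\lceil\Lambda_r\rceil\}$ and $P_\ell=k^{2^{\ell+1}-1}$. Then
$$P_0=k,\qquad P_{\ell+1}=kP_\ell^2,\qquad P_r=k^a .$$
If $r\ge1$, also set $\theta=2r\beta/(\beta-r)\ge2$.

For $0\le\ell\le r$, the *level-$\ell$ classes* divide the range $[0,1]$ of $\sqrt t$ into $P_\ell$ equal intervals. There is one exception: if $K\le P_r$, the level-$r$ classes are the individual services.

Pool $\ell$ consists of full machines, each holding load from a single level-$\ell$ class. Let $Q_\ell$ be the sum of their squared widths. In addition, each level-0 class has at most one non-full *open* machine.

**Algorithm 1.** Each day, call Insert on the batch. Then, while some $\ell<r$ has $Q_\ell\ge\theta k$, call Flush($\ell$).

- **Insert(load).** In each level-0 class, first top up the open machine, and then apply sorted filling to the rest of the load. Full machines join pool 0. A remaining non-full machine is the open machine of the class.
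- **Flush($\ell$).** Drain every machine of pool $\ell$, and apply sorted filling within each level-$(\ell+1)$ class. Full machines join pool $\ell+1$. Pass the contents of all the non-full machines to a single call of Insert.

The steps of one day can be computed first and then carried out as one round of drains followed by placements. This can only reduce the evicted volume.

### 5.2 Migration Analysis

For $r=0$ nothing is evicted, so assume $r\ge1$. Each unit of load in pool $\ell$ holds a credit of $(\beta/r)(r-\ell)$. Each unit on an open machine holds a credit of $\beta$. New load thus receives $\beta$ per unit.

Consider Flush($\ell$). Let $v$ be the volume drained and $R$ the volume passed to Insert. Widths in pool $\ell$ are at most $1/P_\ell$, so the pool has at least $\theta kP_\ell^2=\theta P_{\ell+1}$ machines. By Lemma 1, $v\ge\frac34\theta P_{\ell+1}$. Each class passes on at most one unit of volume, so $R\le P_{\ell+1}$. Hence
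$$rR\le\frac{4r}{3\theta}\,v\le\Big(1-\frac r\beta\Big)v .$$

The load moving up a level releases credit $(\beta/r)(v-R)$, and the load returning to level 0 needs $(\beta/r)\ell R$. The net release is at least $(\beta/r)(v-rR)\ge v$, which pays for the drain.

The budget is therefore respected. Since every flush costs at least $3/4$, the daily loop terminates.

### 5.3 Regret Analysis

At the end of day $\tau$ there are at most $k$ open machines, and $Q_\ell<\theta k$ for all $\ell<r$. By Lemma 1, the number of used machines is at most
$$W_\tau+k+r\theta k+Q_r, \tag{8}$$
where $r\theta$ is read as 0 if $r=0$. As $k\ge\Lambda_r$, at least one of the following three cases applies. In each we show that $Q_r\le2k$.

*Case $K\le k^a$.* Every machine in pool $r$ holds a single service, so $Q_r=0$.

*Case $W\le k^{2a+1}$.* Pool $r$ has at most $4W/3$ machines, each of width at most $k^{-a}$. So $Q_r\le4k/3$.

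*Case $T\le k^{2a}$.* Let $I$ be the number of calls of Insert so far, and $F_\ell$ the number of calls of Flush($\ell$).

One call of Insert adds machines of total width at most 2 to pool 0. The topped-up machines account for at most 1, and so do the fresh ones. Each has width at most $1/k$, so $Q_0$ grows by at most $2/k$. For $r=0$ we have $I\le T$, and hence $Q_0\le2T/k\le2k$.

Now let $r\ge1$. One call of Flush($\ell-1$) adds machines of total width at most 1 to pool $\ell$, so $Q_\ell$ grows by at most $1/P_\ell$. Each call of Flush($\ell$) removes at least $\theta k\ge2k$ from $Q_\ell$. It follows that
$$F_0\le\frac I{k^2},\qquad F_\ell\le\frac{F_{\ell-1}}{kP_\ell}=F_{\ell-1}\frac{P_\ell}{P_{\ell+1}}\quad(1\le\ell<r).$$
Thus $F_\ell\le Ik/P_{\ell+1}$ for all $\ell<r$, and $\sum_\ell F_\ell\le I/2$. Since $I\le T+\sum_\ell F_\ell$, we get $I\le2T$. Finally,
$$Q_r\le\frac{F_{r-1}}{P_r}\le\frac{2Tk}{k^{2a}}\le2k .$$

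Because $k\le2\Lambda_r$, expression (8) is at most $W_\tau+2(3+r\theta)\Lambda_r=W_\tau+C_\beta\Lambda_r$. UCaC is at most the number of machines, and both optima are at least $W_\tau$. This proves Theorem 2. ∎

## 6 Related Work

**Stochastic bin packing.** Wang, Meng and Zhang [2] studied online packing of Gaussian items using effective sizes. Breitgand and Epstein [3] gave an online $(2+\varepsilon)$-approximation and showed that sorting by variance-to-mean ratio solves the fractional offline problem. Shabtai, Raz and Shavitt [4] extended the sorting principle to other objectives. Our volumes, classes and sorted filling come from this line of work.

Cohen et al. [5] proved a factor of $8/3$ for a class of algorithms including Best-Fit, and $4/3$ in the limit of small jobs. Their bound of $3/4$ on the content of a full machine is the counterpart of the constant in Lemma 1. Yan et al. [1] introduced UCaC and the batch formulation on nonempty machines.

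The online guarantees in these papers are multiplicative. We know of no earlier tight additive bound for Gaussian packing over several batches, with or without migration.

**Batches and migration.** Gutin, Jensen and Yeo [6] studied batched packing of deterministic items. Bounded migration for deterministic items is treated in [7, 8, 9]. In particular, amortized migration $\Theta(1/\varepsilon)$ is the optimal price of asymptotic ratio $1+\varepsilon$ when items arrive and depart [9]. Those lower bounds depend on indivisibility, which plays no role in ours.

**Multi-level schedules.** Rebuilding a level when it overflows is the idea behind the dynamization method of Bentley and Saxe [10]. Doubly exponential schedules and $\log\log$ thresholds also appear in batched bandits [11], where the obstacle is lack of information. In Theorem 1 the scheduler has full information.

## 7 Conclusions

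Relaxed Consistency does not extend to a sequence of batches under any fixed migration budget. For divisible load without deletions, the best replacement in the migration-free model of [1] is a regret of $\Theta(\min\{K,T^{1/2},W^{1/3}\})$. Each further unit of drain budget roughly halves the exponents.

Three questions remain open. We have not determined the exact exponents for general schedulers, nor for drain budgets that are positive integers. Our algorithm also gives no guarantee when containers are deleted.

## Appendix A: The Lower Bound for Whole Containers

Theorem 1 also holds for indivisible containers, with $-4$ in place of $-2$. In the input of Section 4.3, give every container volume $1/K_0$, so that each service requests $k$ containers per day. An integral schedule is in particular a divisible one, so (2) still holds. It remains to pack the load of day $\tau$ integrally on at most $W_\tau+4$ machines.

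First form as many full single-service machines as possible, each with $K_0$ containers. The remaining volume is less than $K_0$. Apply sorted filling to it, taking the containers one after another. As in Corollary 1, this uses at most $W_\tau+2$ machines in total.

Sorted filling creates at most $4K_0/3$ full machines, so it splits at most that many containers. Remove the split containers, whose total volume is at most $4/3$.

Any load of volume at most $3/4$ fits on one machine. Otherwise, scaling it down would give a full machine of volume below $3/4$, contrary to Lemma 1. Since $K_0\ge h^2>12$, each container has volume below $1/12$. The removed containers can therefore be divided into two groups of volume at most $3/4$, which fit on two further machines. ∎
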